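\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ml}[2]{\mathcal{L}(#1\to #2)}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Short Proof of Maximal Leakage Bounds for\\
Noisy, Iterative Algorithms via Domination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Issa, Esposito and Gastpar bounded the maximal leakage of iterative learning algorithms whose updates are bounded in $L_2$-norm and perturbed by isotropic Gaussian noise. We prove exactly their bound in about one page, starting from the definition of maximal leakage. The law of the whole run is dominated by a single measure that does not depend on the data, and each step contributes to the mass of this measure the normalized expected volume of a ball. The argument needs no conditional leakage, chain rule or spherical coordinates, and it does not use their assumption on the sampling strategy. Their three bounds for the $L_\infty$- and $L_1$-norms follow in a few lines each.
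\end{abstract}

\section{Introduction}

A learning algorithm that reveals little about its training set cannot overfit by much. Maximal leakage~\citep{IWK} turns this principle into a tail bound: if a hypothesis $W$ is learned from a set $S$ of $n$ i.i.d.\ samples and the loss takes values in $[0,1]$, then~\citep{EGI}
\begin{equation}\label{eq:gen}
\Pr\bigl(|\text{gen-err}|\ge\varepsilon\bigr)\le 2\exp\bigl(\ml{S}{W}-2n\varepsilon^2\bigr).
\end{equation}
To apply~\eqref{eq:gen}, one needs to control the leakage $\ml{S}{W}$. \citet{IEG} did so for noisy, iterative algorithms, a class that contains Stochastic Gradient Langevin Dynamics (SGLD). Their main theorem is an explicit bound for $L_2$-bounded updates and Gaussian noise.

Their proof has two stages. The first reduces the problem to one iteration. It combines the data processing inequality, Markov properties of the iterates, a chain rule for maximal leakage, and a formula for conditional leakage that has to be carried over from discrete to continuous alphabets. The second stage splits a $d$-dimensional integral into two regions and evaluates the outer part in spherical coordinates. Each further choice of norm and noise calls for a new computation.

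Our contribution is a simpler proof of these known bounds:
\begin{itemize}
\item we replace the first stage by one inequality between measures (Proposition~\ref{prop:general}). Maximal leakage enters only in the last line, through its definition;
\item we replace the second stage by the triangle inequality and the fact that the volume of a ball of radius $r$ is proportional to $r^d$ (Lemma~\ref{lem:balls}). The main theorem (Theorem~\ref{thm:main}) is then a binomial expansion;
\item we recover the remaining leakage bounds of \citet{IEG} without their recurrences in the dimension or their projections onto the $L_1$-ball (Sections~\ref{sec:inf} and~\ref{sec:one}).
\end{itemize}
The complete proof of the main theorem is in Sections~\ref{sec:general} and~\ref{sec:two}. It relies only on basic measure theory.

\subsection{Related Work}

Generalization bounds based on mutual information go back to \citet{RZ} and \citet{XR}. They were applied to noisy, iterative algorithms by \citet{PJL}, whose setup and step-by-step decomposition were adopted by \citet{IEG}.

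The ideas that we combine all have precedents. Bounding leakage by the mass of a dominating measure is the easy half of the variational description of Sibson's information of order infinity~\citep{Sibson,IWK}, and the same device underlies the normalized maximum likelihood of \citet{Shtarkov}. Comparing a whole trajectory with a data-independent process is familiar from PAC-Bayesian analyses of SGLD~\citep{MWZZ}. Treating the iterates as a function of the noisy updates is standard in differential privacy~\citep{Abadi}.

The Gaussian integral that arises is the Wills functional of a ball~\citep{Hadwiger}. Writing this functional as an expected volume at a random radius is known in convex geometry; see \citet{Vitale} and, for other norms and weights, \citet{Kampf}. \citet{Mourtada} identified it with Shtarkov's integral for Gaussian location models, and \citet{Paakkonen} used level sets to study the leakage of one scalar additive channel. Lemma~\ref{lem:balls} is an elementary instance of this level-set method.

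One could therefore shorten the second stage of the original proof by quoting the area of the sphere, or Steiner's formula and the intrinsic volumes of the ball. Those routes leave the first stage in place and are specific to the Euclidean norm. The proof below needs none of these facts.

\section{Preliminaries, Setup, and a General Bound}

\subsection{Preliminaries}

We use the same definition as \citet{IEG}: when $P_{SW}\ll P_S\otimes P_W$, the maximal leakage from $S$ to $W$ is
\begin{equation}\label{eq:def}
\ml{S}{W}=\log\int\esssup_{s\sim P_S}\frac{\dd P_{SW}}{\dd(P_S\otimes P_W)}(s,w)\,P_W(\dd w),
\end{equation}
and otherwise it is $+\infty$. Its interpretation in terms of guessing is due to \citet{IWK}. In the learning setting, $S$ is the training set and $W$ is the learned hypothesis. The generalization error in~\eqref{eq:gen} is the population risk of $W$ minus its empirical risk on $S$. The loss function plays no further role.

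\subsection{Problem Setup}

The algorithm starts at a point $W_0\in\R^d$, fixed or independent of $S$, and computes
\begin{equation}\label{eq:update}
W_t=g(W_{t-1})-\eta_tF(W_{t-1},Z_t)+\xi_t,\qquad t=1,\dots,T.
\end{equation}
Here $g$ and $F$ are measurable maps, $\eta_t>0$ is a step size, and $Z_t$ is a batch drawn from $S$. The noise $\xi_t$ has a density $f_t$ and is drawn afresh, that is, independently of
\[
H_t:=(S,W_0,Z_1,\dots,Z_t,\xi_1,\dots,\xi_{t-1}).
\]
The output $W$ is any measurable function of $(W_0,\dots,W_T)$. We impose one assumption.
\begin{itemize}
\item \textbf{$L_p$-Boundedness:} for a given $p\in(0,\infty]$ and $L>0$, we have $\|F(w,z)\|_p\le L$ for all $w,z$.
\end{itemize}
\citet{PJL} and \citet{IEG} also require the choice of $Z_t$ to ignore the earlier iterates. We will not need this.

\subsection{Notation}

We write $r_t=\eta_tL$ and $U^t=(U_1,\dots,U_t)$. The volume of an $L_p$-ball of radius $r$ in $\R^d$ is $V_p(d,r)=V_p(d,1)\,r^d$. For measures, $\nu\le\nu'$ means that $\nu(A)\le\nu'(A)$ for every measurable set $A$. This order is preserved by taking images, and by taking the product with a finite measure. A nonnegative function on $\R^d$ also denotes the measure of which it is the density. Throughout, $X$ is a standard exponential random variable, so that $\Pr(X\ge x)=e^{-x}$ and $\E X^x=\Gamma(x+1)$ for $x\ge0$.

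\subsection{General Bound}\label{sec:general}

Call a Borel function $m_t:\R^d\to[0,\infty]$ an \emph{envelope} for step $t$ if
\begin{equation}\label{eq:envelope}
f_t(u+v)\le m_t(u)\qquad\text{whenever }u\in\R^d\text{ and }\|v\|_p\le r_t.
\end{equation}

\begin{proposition}\label{prop:general}
If $L_p$-boundedness holds and $m_1,\dots,m_T$ are envelopes, then
\[
\ml{S}{W}\le\sum_{t=1}^T\log\int_{\R^d}m_t(u)\,\dd u .
\]
\end{proposition}

The general bound of \citet[Section~2.4]{IEG} corresponds to the smallest choice, $m_t(u)=\sup_{\|v\|_p\le r_t}f_t(u+v)$. We never have to compute this supremum.

\begin{proof}
Each $m_t\ge f_t$ has mass at least $1$, and we may assume that all the masses are finite. Let $U_t=W_t-g(W_{t-1})$. The history $H_t$ determines $(S,W_0,U^{t-1})$ and the vector $v=\eta_tF(W_{t-1},Z_t)$. Given $H_t$, the vector $U_t=\xi_t-v$ has density $f_t(u+v)\le m_t(u)$. Hence $P_{S,W_0,U^t}\le P_{S,W_0,U^{t-1}}\otimes m_t$ for every $t$, and so
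\[
P_{S,W_0,U^T}\le P_S\otimes\bigl(P_{W_0}\otimes m_1\otimes\dots\otimes m_T\bigr).
\]
Since $W_t=g(W_{t-1})+U_t$, the output $W$ is a function of $(W_0,U^T)$ alone. Let $\mu$ be the image under this function of the measure in parentheses. Then $\mu$ has total mass $\prod_t\int m_t$, and
\[
P_{SW}\le P_S\otimes\mu .
\]
Thus $P_{SW}$ has a density $k(s,w)\le1$ with respect to $P_S\otimes\mu$, and $P_W$ has the density $q(w)=\int k(s,w)P_S(\dd s)$ with respect to $\mu$. The derivative in~\eqref{eq:def} therefore exists and equals $k/q$, which gives
\[
e^{\ml{S}{W}}=\int_{\{q>0\}}\esssup_{s\sim P_S}k(s,w)\,\mu(\dd w)\le\prod_{t=1}^T\int m_t. \qedhere
\]
\end{proof}

To find an envelope, we view the noise density as an average of indicator functions of balls and increase every radius by $r_t$.

\begin{lemma}\label{lem:balls}
Let $p\ge1$. Suppose that $f_t(x)\le c\,\Pr(\|x\|_p\le\rho)$ for all $x$, where $c$ is a constant and $\rho\ge0$ is a random variable. Then $m_t(u)=c\,\Pr(\|u\|_p\le\rho+r_t)$ is an envelope, and
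\[
\int m_t=c\,V_p(d,1)\,\E\bigl[(\rho+r_t)^d\bigr].
\]
\end{lemma}

\begin{proof}
If $\|u+v\|_p\le\rho$ and $\|v\|_p\le r_t$, then $\|u\|_p\le\rho+r_t$. This gives~\eqref{eq:envelope}. By Tonelli's theorem, $\int m_t=c\,\E\,V_p(d,\rho+r_t)$.
\end{proof}

\section{Boundedness in $L_2$-Norm}\label{sec:two}

We now turn to the main theorem. Line~\eqref{eq:long} is the bound as originally stated, and line~\eqref{eq:short} is the form in which our proof produces it.

\begin{theorem}[{\citealp[Section~3]{IEG}}]\label{thm:main}
Assume $L_p$-boundedness for some $p\le2$, let $\xi_t\sim\mathcal N(0,\sigma_t^2I_d)$, and put $a_t=\eta_tL/(\sigma_t\sqrt2)$. Then
\begin{align}
\ml{S}{W}&\le\sum_{t=1}^T\log\frac{\E\bigl[(a_t+\sqrt X)^d\bigr]}{\Gamma(\frac d2+1)}\label{eq:short}\\
&=\sum_{t=1}^T\log\left(\frac{V_2(d,\eta_tL)}{(2\pi\sigma_t^2)^{d/2}}
+\frac1{\Gamma(\frac d2)}\sum_{i=0}^{d-1}\binom{d-1}{i}\Gamma\Bigl(\frac{i+1}2\Bigr)a_t^{\,d-1-i}\right),\label{eq:long}
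\end{align}
where $V_2(d,r)=\pi^{d/2}r^d/\Gamma(\frac d2+1)$.
\end{theorem}

Since $\Gamma(\frac d2+1)=\E[(\sqrt X)^d]$, each fraction in~\eqref{eq:short} is the factor by which the expected volume of a ball of radius $\sqrt X$ grows when $a_t$ is added to the radius.

\begin{proof}
As $\|\cdot\|_2\le\|\cdot\|_p$, we may take $p=2$. Fix $t$ and omit it from the notation. The Gaussian density is exactly
\[
f(x)=c\,\Pr(\|x\|_2\le\rho),\qquad c=(2\pi\sigma^2)^{-d/2},\quad\rho=\sigma\sqrt{2X}.
\]
Lemma~\ref{lem:balls} gives an envelope of mass $K\,\E[(a+\sqrt X)^d]$, where $K=\pi^{-d/2}V_2(d,1)$. For $r=0$ the same computation gives the mass of $f$ itself, which is $1$. Hence $K=1/\Gamma(\frac d2+1)$. This is the stated formula for $V_2$, and Proposition~\ref{prop:general} yields~\eqref{eq:short}.

For~\eqref{eq:long}, expand the power. For $j\ge1$ we have $\binom dj\E X^{j/2}=\binom dj\frac j2\Gamma(\frac j2)=\frac d2\binom{d-1}{j-1}\Gamma(\frac j2)$, so, with $i=j-1$,
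\begin{equation}\label{eq:binomial}
\E\bigl[(a+\sqrt X)^d\bigr]=a^d+\frac d2\sum_{i=0}^{d-1}\binom{d-1}{i}\Gamma\Bigl(\frac{i+1}2\Bigr)a^{d-1-i}.
\end{equation}
Multiply by $K$, and note that $Ka^d=c\,V_2(d,r)$ and $Kd/2=1/\Gamma(\frac d2)$.
\end{proof}

\begin{remark}
For $d\ge2$, the terms $i=d-1$ and $i=d-2$ in~\eqref{eq:long} add up to $1+2a_t\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$, which is asymptotic to $a_t\sqrt{2d}$. For fixed $a_t$, the bound therefore diverges as $d\to\infty$. This corrects a comment following the theorem in the arXiv version of \citet{IEG}, according to which the bound tends to zero. The theorem itself is unaffected.
\end{remark}

\section{Boundedness in $L_\infty$-Norm}\label{sec:inf}

When the constraint and the noise both act coordinate by coordinate, so does the envelope.

\begin{theorem}[{\citealp[Section~4]{IEG}}]
Assume $L_\infty$-boundedness, and let $f_t(x)=\prod_{i=1}^df_{t0}(x_i)$, where $f_{t0}$ is an even density that is non-increasing on $[0,\infty)$. Then
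\[
\ml{S}{W}\le\sum_{t=1}^Td\log\bigl(1+2\eta_tLf_{t0}(0)\bigr).
\]
\end{theorem}

\citet{IEG} also show that uniform noise minimizes $f_{t0}(0)$ under a variance constraint. That argument is already short, and we do not revisit it; see \citet{Paakkonen} for extensions.

\begin{proof}
If $|v_i|\le r_t$, then $|u_i+v_i|\ge\max\{|u_i|-r_t,0\}$. Hence $m_t(u)=\prod_if_{t0}(\max\{|u_i|-r_t,0\})$ is an envelope. Each factor has integral $2r_tf_{t0}(0)+1$, and Proposition~\ref{prop:general} applies.
\end{proof}

\section{Boundedness in $L_1$-Norm}\label{sec:one}

Both bounds in this section come from Lemma~\ref{lem:balls} with a different choice of $\rho$. Recall that $V_1(d,1)=2^d/d!$.

\subsection{Bound for Laplace noise}

\begin{theorem}[{\citealp[Section~5.1]{IEG}}]
Assume $L_1$-boundedness, and let the coordinates of $\xi_t$ be i.i.d.\ with density $\frac{\lambda_t}2e^{-\lambda_t|x|}$, where $\lambda_t=\sqrt2/\sigma_t$. Then, for every $d$,
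\[
\ml{S}{W}\le\sum_{t=1}^T\log\sum_{i=0}^{d}\frac{(\lambda_t\eta_tL)^i}{i!}\le\sum_{t=1}^T\frac{\sqrt2\,\eta_tL}{\sigma_t}.
\]
\end{theorem}

In the original statement, the term $i=d$ is written as $V_1(d,\eta_tL)/(\sigma_t\sqrt2)^d$.

\begin{proof}
Lemma~\ref{lem:balls} applies with $c=(\lambda_t/2)^d$ and $\rho=X/\lambda_t$. Since $\E X^{d-i}=(d-i)!$, the envelope has mass
\[
\frac{\E[(\lambda_tr_t+X)^d]}{d!}=\sum_{i=0}^d\frac{(\lambda_tr_t)^i}{i!}\le e^{\lambda_tr_t}.
\]
Proposition~\ref{prop:general} completes the proof.
\end{proof}

\subsection{Bound for Gaussian noise}

\begin{theorem}[{\citealp[Section~5.2]{IEG}}]
Assume $L_1$-boundedness, let $\xi_t\sim\mathcal N(0,\sigma_t^2I_d)$, and put $b_t=\sigma_t\sqrt{2d}$. Then
\[
\ml{S}{W}\le\sum_{t=1}^T\log\left(\frac{V_1(d,r_t)}{(2\pi\sigma_t^2)^{d/2}}
+\frac{(2r_t)^{d-1}b_t}{(2\pi\sigma_t^2)^{d/2}(d-1)!}\sum_{i=0}^{d-1}\binom{d-1}{i}\Bigl(\frac{b_t}{r_t}\Bigr)^{i}\Gamma\Bigl(\frac{i+1}2\Bigr)\right).
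\]
\end{theorem}

\begin{proof}
Since $\|x\|_2^2\ge\|x\|_1^2/d$, Lemma~\ref{lem:balls} applies with $c=(2\pi\sigma_t^2)^{-d/2}$ and $\rho=b_t\sqrt X$. The envelope has mass
\[
c\,\frac{(2b_t)^d}{d!}\,\E\bigl[(r_t/b_t+\sqrt X)^d\bigr].
\]
By~\eqref{eq:binomial} with $a=r_t/b_t$, this is the argument of the logarithm above, and Proposition~\ref{prop:general} applies.
\end{proof}

\end{document}
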